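# A Critical Distance for Bounds on Weakly Identified Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under weak identification, bounds on a parameter affect the limit of a minimum distance statistic even when they stay away from the true value. This paper asks how far away they must be for the usual chi-squared critical values to remain valid. We study the efficiently weighted test of fit in models with $k$ restrictions that are linear in $m\le k$ weakly identified parameters, assuming a Kronecker (homoskedastic) covariance under weak identification. Suppose the bounds lie at angular distance $t$ from the true value in every direction. For $m=1$, the usual critical values are valid at all levels and along all weak sequences if and only if $t\ge\int_0^{\pi/2}\cos^{k-1}a\,da$. For $m=2$, the critical distance is $\arccos\frac{k-2}{k-1}$. For $m\ge3$, we bound it on both sides. For a scalar parameter that may lie anywhere in an interval, we find the best stochastic bound among mixtures of $\chi^2_{k-1}$ and $\chi^2_k$. It gives a critical value that is uniformly valid with estimated bounds and needs no simulation or tuning parameter.

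## 1 Introduction

The minimized value of a minimum distance objective function is usually compared to a chi-squared quantile, with one degree of freedom subtracted for each estimated parameter. Under strong identification, bounds on the parameters leave this rule intact as long as they stay a fixed distance from the true value. Under weak identification and homoskedasticity, the rule remains valid when there are no bounds (Guggenberger, Kleibergen, Mavroeidis, and Chen, 2012, hereafter GKMC).

Neither fact covers weak identification and bounds together. Cox (2020) shows that the bounds then enter the limit distribution however far they are from the true value. His test simulates that distribution and maximizes its quantiles over the parameters that cannot be estimated. This suggests a question: how far from the true value must the bounds be for the usual rule to be safe?

One might expect that only the absence of bounds is safe. The known argument evaluates the objective function at a random parameter value that violates any given bound with positive probability. We show instead that there is a critical distance, and that it shrinks to zero as restrictions are added. Our results concern models whose restrictions are linear in the weakly identified parameters and have a Kronecker covariance under weak identification.

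**Contribution (1) The Critical Distance.** We measure the distance between two parameter values by the arccosine of the correlation between the sample moments at those values. With $k$ restrictions and one weakly identified parameter, the critical distance is the Wallis integral
$$
W_k=\int_0^{\pi/2}\cos^{k-1}a\,da .
$$
Its first values are $\pi/2,\ 1,\ \pi/4,\ 2/3$, and $W_k\sim\sqrt{\pi/(2k)}$. If both bounds are at least this far away, the usual critical values are valid at every level. If both are closer, the usual critical value fails at some level. We also find the critical distance exactly for two parameters and bracket it for three or more.

**Contribution (2) A Least Favorable Distribution.** Suppose a scalar parameter may lie anywhere in an interval of angular length $\ell$. We show that the weak-identification limit is stochastically dominated by a mixture that subtracts one degree of freedom with probability $\frac12\min(1,\ell/W_k)$. No larger probability works. Thus the strongly identified boundary case is least favorable at all levels exactly when $\ell\ge W_k$.

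**Contribution (3) Inference.** For a scalar parameter whose smooth, estimated bounds do not meet, the quantile of this mixture is valid uniformly over the strength of identification and the position of the true value. In a one-factor model with independent factor and errors, it depends on the data through a single sample correlation.

**Related Literature.** The closest result is the $\chi^2_{k-m}$ bound of GKMC for the subvector Anderson–Rubin statistic. Guggenberger, Kleibergen, and Mavroeidis (2019) and Hoekstra and Windmeijer (2026) propose conditional refinements. Matsuda (2026) proves stochastic monotonicity of the underlying noncentral Wishart eigenvalues. These results concern an unrestricted minimum, which is an eigenvalue. A minimum subject to bounds is larger and depends on the eigenvectors as well. Theorem 1 strengthens the GKMC bound by showing that a spherical cap around the true value already delivers it.

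Under strong identification, the effect of a boundary goes back to Chernoff (1954). Ketz (2019) shows that it invalidates the usual test of overidentifying restrictions. Cox, Shi, and Shimizu (2025) allow inequalities and partially identified nuisance parameters under a stable rank condition, which excludes the Jacobians that drift to zero here. Andrews and Mikusheva (2016) bound minimum distance statistics using the curvature of the null set. Our null set is singular at the point of non-identification and also has a boundary.

When $k=m=1$, our limit problem is the test of sign congruence studied by Russek-Cohen and Simon (1993) and Miller, Molinari, and Stoye (2024). They show that the one-sided critical value is valid for nonnegatively correlated estimators, which is our condition $\ell\ge W_1=\pi/2$. To our knowledge, the thresholds for $k\ge2$ are new.

**Outline.** Section 2 sets up the models and two examples. Section 3 gives the limit of the statistic and the critical distance. Section 4 defines the test, and Section 5 concludes. All proofs are in the appendix.

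**Notation.** Let $F_j$ be the $\chi^2_j$ distribution function, with $\chi^2_0$ the point mass at zero. Let $|\cdot|$ be the Euclidean norm and $\angle(u,u')\in[0,\pi]$ the angle between two unit vectors. Matrices are vectorized when they are stacked into a parameter vector.

## 2 A Class of Bilinear Minimum Distance Models

The structural parameter is $\theta=(\rho,\omega,\beta)$. The $k\times m$ matrix $\rho$, with $k\ge m$, is always identified. So is the vector $\omega$, which lies in an open set $\mathcal O$. The vector $\beta\in\mathbb R^m$ may be weakly identified. The reduced-form parameter is $\delta=(\rho,\omega,\tau_1,\tau_2)$, where $\tau_1\in\mathbb R^k$ and $\tau_2\in\mathbb R^q$ with $q\ge0$. Let $d=k+q$.

**Assumption 1.**

(a) *The link function is $\delta(\theta)=(\rho,\omega,\rho\beta,g(\theta))$. The function $g$ is twice continuously differentiable, and $g=0$ and $\partial_\rho g=0$ whenever $\rho=0$.*

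(b) *The parameter space is $\Theta=\{\theta:\omega\in\mathcal O,\ \beta\in\mathcal B(\omega)\}$, where $\mathcal B(\omega)$ is nonempty, compact, and continuous in the Hausdorff distance. If $m=1$, then $\mathcal B(\omega)=[L(\omega),U(\omega)]$ for continuously differentiable functions $L<U$.*

Given an estimator $\hat\delta$ and an estimator $\hat V$ of its asymptotic variance, the statistic of interest is
$$
J_n=n\inf_{\theta\in\Theta}\,(\hat\delta-\delta(\theta))'\hat V^{-1}(\hat\delta-\delta(\theta)).
$$
The usual rule compares $J_n$ to a quantile of $\chi^2_{d-m}$.

**Remarks: 2.1.** This is a subclass of the models in Cox (2020), with $\pi=(\rho,\omega)$ in his notation. The bounds may depend on estimated parameters, so $\Theta$ need not be a product space.

**2.2.** If $\Theta$ is the whole model, $J_n$ is the test of fit. If $\Theta$ is the null-imposed part of a larger model, then $\beta$ is a weakly identified nuisance parameter (case W2 in Cox, 2020), and the quasi-likelihood ratio statistic is at most $J_n$. Our validity results therefore also hold for that statistic. Our sharpness results concern $J_n$. ∎

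**Example 1: Factor Model.** Let $X_j=\lambda_jf+\epsilon_j$ for $j=1,\dots,k+2$, with $\lambda_1=1$ and $\beta=\lambda_2>0$. The factor and the errors are mutually independent. Let $\omega=(\omega_{11},\omega_{22},\omega_{12})$ collect the entries of the positive definite variance matrix of $(X_1,X_2)$, with $\omega_{12}>0$. Let $\rho_j=\mathrm{Cov}(X_1,X_{j+2})$. Then
$$
\mathrm{Cov}(X_2,X_{j+2})=\rho_j\beta,\qquad \mathrm{Cov}(X_{i+2},X_{j+2})=\rho_i\rho_j\beta/\omega_{12}\quad(i<j).
$$
Thus Assumption 1(a) holds with $m=1$ and $q=k(k-1)/2$. As in Cox (2020), we impose nonnegative variances on $\epsilon_1$ and $\epsilon_2$. This gives $L=\omega_{12}/\omega_{11}$ and $U=\omega_{22}/\omega_{12}$. His Example 1 is the case $k=1$, written in terms of the factor variance $\omega_{12}/\beta$. ∎

**Example 2: Linear Instrumental Variables.** Let $y=x_1'\gamma+x_2'\beta+e$, with $k$ instruments and $\beta$ in a known compact set. Consider $H_0:\gamma=\gamma_0$. Let $\tau_1$ and $\rho$ be the coefficients from regressing $y-x_1'\gamma_0$ and $x_2$ on the instruments. Under $H_0$, $\tau_1=\rho\beta$. With the homoskedastic variance estimator, $J_n$ is the subvector Anderson–Rubin statistic with the bounds imposed. ∎

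## 3 Limit Theory and the Critical Distance

### 3.1 The Limit of the Statistic

Fix a sequence of distributions with true values $\theta_n\in\Theta$. Let $\hat\Omega$ be a positive definite $(m+1)\times(m+1)$ matrix computed from the data. Its role is given in Assumption 3(W).

**Assumption 2.** *$\theta_n\to\theta_*\in\Theta$, $\sqrt n(\hat\delta-\delta(\theta_n))\to_dN(0,V)$, $\hat V\to_pV$, and $\hat\Omega\to_p\Omega$, where $V$ and $\Omega$ are positive definite.*

**Assumption 3(W).** *$\sqrt n\rho_n\to\mu\in\mathbb R^{k\times m}$. The asymptotic variance of $\mathrm{vec}[\hat\tau_1,\hat\rho]$ is $\Omega\otimes\Sigma$ for some $\Sigma$, and its asymptotic covariance with $\hat\tau_2$ is zero.*

**Assumption 3(S).** *$m=1$ and $\sqrt n|\rho_n|\to\infty$.*

Assumption 3(S) covers both strong and semi-strong sequences and places no structure on $V$. Define the unit vector
$$
u(\beta)=\frac{\Omega^{1/2}(1,-\beta')'}{|\Omega^{1/2}(1,-\beta')'|}.
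$$
The *angular distance* between $\beta$ and $\tilde\beta$ is $\angle(u(\beta),u(\tilde\beta))$. Under Assumption 3(W), its cosine is the asymptotic correlation between corresponding entries of $\hat\tau_1-\hat\rho\beta$ and $\hat\tau_1-\hat\rho\tilde\beta$.

The weak-identification limit is described by the Gaussian model
$$
Y=M+Z,\qquad Mu_0=0. \tag{3.1}
$$
Here $Z$ is a $k\times(m+1)$ matrix of independent standard normals and $u_0$ is a unit vector. The matrix $M$ measures the strength of identification, and $M=0$ is non-identification. For a closed set $K$ of unit vectors, let
$$
J(K)=\min_{u\in K}|Yu|^2 .
$$

**Lemma 1.** *Suppose Assumptions 1 and 2 hold.*

(a) *Under Assumption 3(W), $J_n\to_dJ(K)+\chi^2_q$, with independent summands. Here $K=u(\mathcal B(\omega_*))$, $u_0=u(\beta_*)$, and $M=\Sigma^{-1/2}[\mu\beta_*,\mu]\Omega^{-1/2}$.*

(b) *Under Assumption 3(S), for every $x>0$,*
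$$\liminf_n P(J_n\le x)\ge\tfrac12F_{d-1}(x)+\tfrac12F_d(x).$$
*If $\beta_*$ is strictly between its bounds, the right side can be replaced by $F_{d-1}(x)$. If $\theta_n=\theta_*$, $\rho_*\ne0$, and $\beta_*$ is on a bound, then $P(J_n\le x)$ converges to the displayed right side.*

**Remark: 3.1.** Lemma 1 specializes the limit theory of Cox (2020), and we include a short direct proof. As $\mu$ varies, every $M$ with $Mu_0=0$ arises. ∎

**Examples 1 and 2, Continued.** In Example 1 with i.i.d. data, $X_3,\dots,X_{k+2}$ become independent of $(X_1,X_2)$ as $\rho_n\to0$. The covariance conditions in Assumption 3(W) then hold with $\Omega=\mathrm{Var}(X_2,X_1)$, without normality. In Example 2, they hold under conditional homoskedasticity, with $\Omega$ the variance of the reduced-form errors. ∎

### 3.2 The Critical Distance

For $t\in[0,\pi/2]$, let $C_t=\{u:\angle(u,u_0)\le t\}$. We call $t$ *harmless* if
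$$
P(J(C_t)\le x)\ge F_{k-m}(x)\quad\text{for all }x>0\text{ and all }M\text{ with }Mu_0=0 .
$$
If $t$ is harmless, the usual rule is valid along every weak sequence for which $K\supseteq C_t$. For $t<\pi/2$, the case $K=C_t$ does occur: take $\Omega=I$, $\beta_*=0$, and $\mathcal B$ the ball of radius $\tan t$.

Let $\nu=k-m$, and let $B\sim\mathrm{Beta}(\nu/2,m/2)$, with $B=0$ if $\nu=0$. For $a\in[0,\pi/2)$, define
$$
S(a)=\begin{cases}\cos^\nu a&\text{if }m\le2,\\ P(B\le\cos^2a)&\text{if }m\ge3,\end{cases}
$$
and let
$$
v(t)=\int_0^t\sin^{m-1}a\,da,\qquad v_-=\int_0^{\pi/2}\cos^\nu a\,\sin^{m-1}a\,da,\qquad v_+=\int_0^{\pi/2}S(a)\sin^{m-1}a\,da .
$$
The function $v(t)$ is proportional to the volume of $C_t$. Note that $v_+=v_-$ when $m\le2$.

**Theorem 1.** *Consider model (3.1) with $k\ge m\ge1$, and let $t\in[0,\pi/2]$.*

(a) *With $w=\min(1,v(t)/v_+)$, every $M$ with $Mu_0=0$ satisfies*
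$$
P(J(C_t)\le x)\ge wF_{k-m}(x)+(1-w)F_k(x)\quad\text{for all }x>0. \tag{3.2}
$$

(b) *If (3.2) holds at $M=0$ for some $w\in[0,1]$, then $w\le v(t)/v_-$.*

(c) *Hence $t$ is harmless if $v(t)\ge v_+$ and is not harmless if $v(t)<v_-$. For $m=1$, $t$ is harmless if and only if $t\ge W_k$. For $m=2$, $t$ is harmless if and only if $t\ge\arccos\frac{k-2}{k-1}$.*

**Remarks: 3.2.** The case $t=\pi/2$ imposes no restriction and is the GKMC bound. When $k=m$, no smaller distance is harmless. When $k>m$, the critical distance is strictly below $\pi/2$.

**3.3.** Harmless bounds can bind most of the time. Take $m=1$, $M=0$, and $t=W_k$. The unrestricted minimizer is uniformly distributed, so a bound binds with probability $1-2W_k/\pi$. This is 74% for $k=10$ and tends to one as $k$ grows. The usual critical values are nevertheless valid.

**3.4.** For $k>m\ge3$, we do not determine the critical distance exactly. For fixed $m$, the sufficient and necessary distances in part (c) are both of order $k^{-1/2}$. As $k\to\infty$, their ratio tends to
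$$\left[\frac{\Gamma(m)}{\Gamma(m/2)\,\Gamma(m/2+1)}\right]^{1/m}.$$
This is 1.19 for $m=3$ and is less than 2 for every $m$.

**3.5.** Sharpness refers to validity at all levels simultaneously, and part (b) is proved by letting $x\downarrow0$. At one fixed level a smaller distance may suffice, but close bounds also cause over-rejection at conventional levels. For $m=1$ and $M=0$, Rice's formula for a chi-squared process (Davies, 1987) gives
$$P(J(C_t)\le x)\le F_k(x)+2t\sqrt{2x/\pi}\,F_k'(x).$$
With $k=2$ and $q=0$, the usual 5% test therefore over-rejects when $t\le0.42$. By Theorem 1, it is valid when $t\ge1$.

**3.6.** The proof of part (a) has two steps. First, the $\chi^2_{k-m}$ bound holds for a cap whose radius is random, with survival function $S$. Second, the probability that a certain path attains $|Yu|^2\le x$ inside a cap is concave in the volume of the cap. The random cap can then be replaced by a fixed cap with the same expected volume. ∎

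### 3.3 A Least Favorable Distribution

The position of the true value is usually unknown. When $m=1$, the set $K$ in Lemma 1(a) is an arc, and its length can be estimated consistently. The next theorem gives the best mixture bound that uses only this length. Let
$$
w(\ell)=\tfrac12\min(1,\ell/W_k).
$$

**Theorem 2.** *Consider model (3.1) with $m=1$, and let $K$ be a closed arc of length $\ell\in(0,\pi)$.*

(a) *Suppose $u_0\in K$ is at distances $t_1$ and $t_2$ from the endpoints. Then every $M$ with $Mu_0=0$ satisfies*
$$
P(J(K)\le x)\ge wF_{k-1}(x)+(1-w)F_k(x)\quad\text{for all }x>0, \tag{3.3}
$$
*with $w=w(t_1)+w(t_2)$.*

(b) *The largest $w\in[0,1]$ for which (3.3) holds for all $u_0\in K$ and all $M$ with $Mu_0=0$ is $w(\ell)$.*

(c) *The identity*
$$\inf_{u_0\in K,\ Mu_0=0}P(J(K)\le x)=\tfrac12F_{k-1}(x)+\tfrac12F_k(x)$$
*holds for all $x>0$ if and only if $\ell\ge W_k$.*

**Remark: 3.7.** The equal mixture in part (c) is the limit under strong identification with the true value on a bound. Once $\ell\ge W_k$, maximizing the weak-identification quantiles over $u_0$ and $M$ returns exactly the quantile of this mixture. ∎

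## 4 Identification-Robust Inference

Let $m=1$ and fix $\alpha\in(0,1/2)$. The test has three steps.

1. Compute $\hat\ell$, the angular distance between $L(\hat\omega)$ and $U(\hat\omega)$, with $\hat\Omega$ in place of $\Omega$.
2. Set $\hat w=w(\hat\ell)$, and let $\hat c$ solve $\hat wF_{d-1}(\hat c)+(1-\hat w)F_d(\hat c)=1-\alpha$.
3. Reject if $J_n>\hat c$.

Let $\mathcal P$ be a class of distributions that satisfy the model.

**Assumption 4.** *Every subsequence of every sequence in $\mathcal P$ has a further subsequence that satisfies Assumption 2 and either Assumption 3(W) or Assumption 3(S).*

**Theorem 3.** *Suppose $m=1$ and Assumptions 1 and 4 hold. Then*
$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P(J_n>\hat c)\le\alpha .
$$
*Equality holds if $\mathcal P$ contains a distribution with $\rho\ne0$, with $\beta$ on a bound, and with $\hat\ell\to_p\ell\ge W_k$.*

**Remarks: 4.1.** The test needs no first-stage confidence set, no Bonferroni correction, and no pretest for the strength of identification. Its critical value is smaller than the $\chi^2_d$ quantile used by projection.

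**4.2.** When $\ell<W_k$, the test can be conservative at a given level. For $k=1$, Miller, Molinari, and Stoye (2024) show how to calibrate the exact critical value numerically. We make no claim about power relative to the test of Cox (2020), which covers a larger class of models and adapts to slack bounds. ∎

**Example 1, Continued.** Suppose the data are i.i.d. with uniformly bounded moments of some order greater than four. Suppose also that $\theta$ lies in a compact subset of $\Theta$ and that the eigenvalues of $V$ are bounded away from zero. Use sample moments for $\hat\delta$, $\hat V$, and $\hat\Omega$. Assumption 4 then follows from compactness and the Lyapunov central limit theorem.

Let $r_{12}$ be the correlation between $X_1$ and $X_2$. Direct calculation gives
$$
\mathrm{Var}(X_2-LX_1)=\mathrm{Cov}(X_2-LX_1,\,X_2-UX_1)=\omega_{22}(1-r_{12}^2)
$$
and $\mathrm{Var}(X_2-UX_1)=\omega_{22}(1-r_{12}^2)/r_{12}^2$. Therefore
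$$
\ell=\arccos r_{12},
$$
and the equal mixture applies whenever $r_{12}\le\cos W_k$. Table 1 reports these thresholds.

**Table 1: Thresholds in the One-Factor Model**

| Number of measures, $k+2$ | 3 | 4 | 5 | 6 | 7 | 12 |
|---|---|---|---|---|---|---|
| $W_k$ | 1.571 | 1.000 | 0.785 | 0.667 | 0.589 | 0.406 |
| $\cos W_k$ | 0 | 0.540 | 0.707 | 0.786 | 0.831 | 0.919 |

The simulation design in Cox (2020) has $r_{12}=1/2$. Adding a fourth measure to it, however weak, makes the strongly identified boundary case least favorable. The 5% critical value is then 7.05, compared with 5.99 for the usual rule and 7.81 for projection. ∎

## 5 Conclusion

In bilinear minimum distance models with a Kronecker covariance, bounds on weakly identified parameters are harmless beyond a critical angular distance. This paper finds that distance for one and two parameters and brackets it for more. For a scalar parameter, the same constant determines the best mixture bound and a uniformly valid critical value. The exact distance for $k>m\ge3$ remains open.

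## Appendix: Proofs

### A.1 Four Lemmas

Throughout this section, model (3.1) holds and $\nu=k-m$. Let the columns of $E$ be an orthonormal basis of $u_0^\perp$, and put $z=Yu_0$ and $X=YE$. Then $z\sim N(0,I_k)$ is independent of $X$, and $X$ has rank $m$ almost surely. Define
$$
b=(X'X)^{-1}X'z,\qquad R=|z-Xb|,\qquad s=|Xb|,\qquad \sigma=s/|b| .
$$
Along the geodesic $u_a=u_0\cos a-E(b/|b|)\sin a$, the objective function is
$$
Q(a):=|Yu_a|^2=R^2\cos^2a+(s\cos a-\sigma\sin a)^2 . \tag{A.1}
$$
It is strictly decreasing on $[0,\phi]$, where $\phi=\arctan(s/\sigma)<\pi/2$. The familiar argument for the GKMC bound is $Q(\phi)\le R^2$. We study the whole path from $0$ to $\phi$.

**Lemma A.1.** *The variables $R$, $s$, and $\sigma$ are independent, with $R^2\sim\chi^2_\nu$ and $s^2\sim\chi^2_m$. The density of $\sigma$ is $\sigma^\nu e^{-\sigma^2/2}\Lambda(\sigma)$ for a nondecreasing function $\Lambda$. If $m=1$, the sign of $b$ is uniform and independent of $(R,s,\sigma)$.*

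*Proof.* Given $X$, the vector $\zeta=(X'X)^{1/2}b$ is $N(0,I_m)$ and is independent of $R^2\sim\chi^2_\nu$. We have $s=|\zeta|$. Put $e=\zeta/s$. Then $X,R,s,e$ are mutually independent, and
$$\sigma^2=1/\big(e'(X'X)^{-1}e\big).$$
This is the squared residual from regressing $Xe$ on $XE_e$, where the columns of $E_e$ are an orthonormal basis of $e^\perp$. Given $(e,XE_e)$, the vector $Xe$ is normal with identity variance. Hence $\sigma^2$ is conditionally noncentral chi-squared with $k-m+1=\nu+1$ degrees of freedom.

The law of $\sigma^2$ is therefore a mixture of the laws $\chi^2_{\nu+1+2j}$ for $j\ge0$. It follows that $\Lambda$ is a power series in $\sigma^2$ with nonnegative coefficients. If $m=1$, then $\sigma=|X|$ and the sign of $b$ is $e$. ∎

Fix $x=r^2$ with $r>0$, and define the hitting angle
$$
T=\min\{a\in[0,\phi]:Q(a)\le x\}.
$$
Set $T=\infty$ if there is no such $a$, and set $S(\infty)=0$. Then $P(T=0)=F_k(x)$, and $T\le t$ implies $J(C_t)\le x$.

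**Lemma A.2.** *$\mathbb E[S(T)]\ge F_\nu(x)$.*

*Proof.* If $\nu=0$, then $Q(\phi)=0$, so $S(T)=1$. Let $\nu\ge1$, and put $H=R^2+s^2$ and $B=R^2/H$. By Lemma A.1, $B\sim\mathrm{Beta}(\nu/2,m/2)$ is independent of $(H,\sigma)$. Let $I$ be its distribution function. Since $F_\nu(x)=\mathbb E[I(x/H)]$, it suffices to show
$$
\mathbb E[S(T)\mid H,\sigma]\ge I(x/H).
$$
If $H\le x$, then $T=0$ and both sides equal one.

Suppose $H>x$. With $(H,\sigma)$ fixed,
$$B\cos^2\phi=\frac{B\sigma^2}{\sigma^2+H(1-B)}$$
increases continuously from 0 to 1 as $B$ does. Let $B_1$ be the value at which it equals $x/H$, and let $s_1$ and $a_1$ be the corresponding values of $s$ and $\phi$.

If $B\le B_1$, then $s\ge s_1$ and $\phi\ge a_1$. By (A.1),
$$
Q(a_1)=H\cos^2a_1-2s\sigma\sin a_1\cos a_1+\sigma^2\sin^2a_1 .
$$
This is decreasing in $s$ and equals $HB_1\cos^2a_1=x$ at $s=s_1$. Thus $B\le B_1$ implies $T\le a_1$, and so
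$$\mathbb E[S(T)\mid H,\sigma]\ge S(a_1)I(B_1).$$

Put $c=\cos^2a_1$, so that $x/H=cB_1$. It remains to show that $I(cB_1)\le S(a_1)I(B_1)$. Rescaling the beta integral gives
$$
\frac{I(cB_1)}{I(B_1)}=c^{\nu/2}\,\mathbb E\left[\left(\frac{1-cB}{1-B}\right)^{m/2-1}\,\middle|\,B\le B_1\right].
$$
The fraction $(1-cB)/(1-B)$ is at least one and is increasing in $B$. If $m\le2$, the right side is at most $c^{\nu/2}=S(a_1)$. If $m\ge3$, then for fixed $c$ it is nondecreasing in $B_1$, so it is at most $I(c)/I(1)=S(a_1)$. ∎

The next lemma is a weighted analogue of Kneser's (1951) concavity property for the volume of parallel sets.

**Lemma A.3.** *On $(0,\pi/2)$, the law of $T$ has a density $p$ such that $G(a):=p(a)/\sin^{m-1}a$ is nonincreasing.*

*Proof.* First let $\nu\ge1$. For $(a,\eta,\tilde\sigma)\in(0,\pi/2)^2\times(0,\infty)$, set
$$
R=\frac{r\sin\eta}{\cos a},\qquad s=\frac{r\cos\eta}{\cos a}+\tilde\sigma\sin a,\qquad \sigma=\tilde\sigma\cos a . \tag{A.2}
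$$
Then $R\cos a=r\sin\eta$ and $s\cos a-\sigma\sin a=r\cos\eta>0$. These equations say that $Q(a)=x$ and $a<\phi$, so $T=a$. Thus (A.2) is a bijection onto $\{0<T<\phi\}$. The event $\{T=\phi\}$ requires $R\cos\phi=r$ and has probability zero.

Put
$$y=\tilde\sigma\cos\eta+r\tan a,\qquad h=\tilde\sigma\sin\eta .$$
Direct calculation gives
$$
\left|\det\frac{\partial(R,s,\sigma)}{\partial(a,\eta,\tilde\sigma)}\right|=\frac{ry}{\cos a},\qquad R^2+s^2+\sigma^2=r^2+y^2+h^2,\qquad R^{\nu-1}\sigma^\nu=r^{\nu-1}h^{\nu-1}\tilde\sigma\cos a .
$$
For fixed $a$, we have $\tilde\sigma\,d\tilde\sigma\,d\eta=dy\,dh$, and the range is $y>r\tan a$, $h>0$. By Lemma A.1, the density of $(R,s,\sigma)$ is proportional to
$$R^{\nu-1}s^{m-1}\sigma^\nu\Lambda(\sigma)e^{-(R^2+s^2+\sigma^2)/2}.$$
Therefore, for a constant $C$ that does not depend on $a$,
$$
G(a)=C\int_0^\infty\!\!\int_0^\infty\mathbf 1\{y>r\tan a\}\,\Lambda(\tilde\sigma\cos a)\left(\frac{s}{\sin a}\right)^{m-1}yh^{\nu-1}e^{-(y^2+h^2)/2}\,dy\,dh. \tag{A.3}
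$$

Fix $(y,h)$ and write $\kappa=\tan a$. We show that the integrand is nonincreasing in $\kappa$. This is clear for the indicator. While $y>r\kappa$, both
$$
\tilde\sigma=\sqrt{(y-r\kappa)^2+h^2}\qquad\text{and}\qquad\cos\eta=(y-r\kappa)/\tilde\sigma
$$
are nonincreasing in $\kappa$, and $\partial_\kappa\tilde\sigma=-r\cos\eta$. Hence $\Lambda(\tilde\sigma\cos a)$ is nonincreasing. Finally, $s/\sin a=\tilde\sigma+r(\kappa+\kappa^{-1})\cos\eta$, so
$$
\partial_\kappa\frac{s}{\sin a}=-r\kappa^{-2}\cos\eta+r(\kappa+\kappa^{-1})\,\partial_\kappa\cos\eta\le0 .
$$

If $\nu=0$, drop $R$ and set $\eta=h=0$. The Jacobian of $(a,\tilde\sigma)\mapsto(s,\sigma)$ is $y$. Then (A.3) holds without the integral over $h$ and the factor $h^{\nu-1}$, and the rest is unchanged. ∎

**Lemma A.4.** *Let $M=0$, let $K$ be a nonempty closed set of unit vectors, and let $\hat u$ be uniform on the unit sphere. Then*
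$$
\limsup_{x\downarrow0}\frac{P(J(K)\le x)}{F_\nu(x)}\le\frac{P(\hat u\in K\cup-K)}{\mathbb E|\hat u'u_0|^\nu}.
$$

*Proof.* Let $\lambda_0\le\dots\le\lambda_m$ be the eigenvalues of $Y'Y$. Take $\hat u$ to be a unit eigenvector for $\lambda_0$, with a random sign. By rotation invariance, it is uniform and independent of the eigenvalues. Let $D=\min_{u\in K}\sin^2\angle(u,\hat u)$. Then $D=0$ exactly when $\hat u\in K\cup-K$, and
$$J(K)\ge\max(\lambda_0,\lambda_1D).$$
If $\nu=0$, the claim follows because $\lambda_1>0$ almost surely.

If $\nu\ge1$, the ordered eigenvalues have density proportional to
$$\prod_i\lambda_i^{\nu/2-1}e^{-\lambda_i/2}\prod_{i<j}(\lambda_j-\lambda_i)$$
(Muirhead, 1982, Section 3.2). Substitute $\lambda_0=xy$ and apply dominated convergence. For a single constant $C\in(0,\infty)$, as $x\downarrow0$,
$$
x^{-\nu/2}P(\lambda_0\le x,\ \lambda_1D\le x)\to C\,P(D=0),\qquad x^{-\nu/2}P\big(\lambda_0\le x(\hat u'u_0)^2\big)\to C\,\mathbb E|\hat u'u_0|^\nu .
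$$
The first probability is at least $P(J(K)\le x)$. The second is at most $F_\nu(x)$, because $R^2\sim\chi^2_\nu$ and
$$R^2=\frac1{u_0'(Y'Y)^{-1}u_0}\le\frac{\lambda_0}{(\hat u'u_0)^2}.$$
Taking the ratio proves the claim. ∎

### A.2 Proof of Theorem 1

(a) Let $t_+\in(0,\pi/2]$ solve $v(t_+)=v_+$. We apply the argument behind Steffensen's inequality. If $\nu\ge1$, then $t_+<\pi/2$, and the definition of $t_+$ gives
$$
\int_0^{\pi/2}\big(\mathbf 1\{a\le t_+\}-S(a)\big)p(a)\,da=\int_0^{\pi/2}\big(\mathbf 1\{a\le t_+\}-S(a)\big)\big(G(a)-G(t_+)\big)\sin^{m-1}a\,da .
$$
The integrand on the right is nonnegative, because $0\le S\le1$ and $G$ is nonincreasing. If $\nu=0$, the left side is zero. In either case, Lemma A.2 gives
$$
P(0<T\le t_+)\ge\mathbb E[S(T)]-P(T=0)\ge F_\nu(x)-F_k(x).
$$
For $t<t_+$, monotonicity of $G$ gives $P(0<T\le t)\ge(v(t)/v_+)\,P(0<T\le t_+)$. Hence, for all $t\in[0,\pi/2]$,
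$$
P(T\le t)\ge F_k(x)+\min(1,v(t)/v_+)\big(F_\nu(x)-F_k(x)\big). \tag{A.4}
$$
Since $T\le t$ implies $J(C_t)\le x$, this proves (3.2).

(b) The angle $\arccos|\hat u'u_0|$ has density proportional to $\sin^{m-1}a$ on $[0,\pi/2]$. For $K=C_t$, the bound in Lemma A.4 therefore equals $v(t)/v_-$. Inequality (3.2) implies $P(J(C_t)\le x)/F_\nu(x)\ge w$ for all $x>0$, so $w\le v(t)/v_-$.

(c) The first claim follows from (a) and (b). For $m=1$, we have $v(t)=t$ and $v_\pm=W_k$. For $m=2$, we have $v(t)=1-\cos t$ and $v_\pm=1/(k-1)$. ∎

### A.3 Proof of Theorem 2

(a) By Lemma A.1, the geodesic $u_a$ heads toward each endpoint with probability $1/2$, independently of $T$. Hence
$$P(J(K)\le x)\ge\tfrac12P(T\le t_1)+\tfrac12P(T\le t_2).$$
Apply (A.4) with $t=\min(t_i,\pi/2)$, noting that $W_k\le\pi/2$.

(b) We have $w(t_1)+w(t_2)\ge w(\ell)$ and $F_{k-1}\ge F_k$, so the weight $w(\ell)$ is valid. Now let $w$ be any valid weight. Lemma A.4 gives
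$$w\le\frac{\ell/\pi}{2W_k/\pi}=\frac{\ell}{2W_k}.$$

To see that $w\le1/2$, let $u_0$ be an endpoint. Write $K=\{u_0\cos a+u_1\sin a:0\le a\le\ell\}$, with $u_1$ a unit vector orthogonal to $u_0$. Take $M=c\,e_1u_1'$, where $e_1$ is the first coordinate vector in $\mathbb R^k$. The first entry of $Yu$ is $c\sin a+e_1'Zu$, which is at least $e_1'Zu$. The other entries are those of $Zu$.

Since $J(K)\le|z|^2$ and $\ell<\pi$, the minimizers converge to $u_0$ as $c\to\infty$. Therefore
$$
\liminf_{c\to\infty}J(K)\ge\max(z_1,0)^2+\sum_{i\ge2}z_i^2 .
$$
By Fatou's lemma, for every $x>0$,
$$
\limsup_{c\to\infty}P(J(K)\le x)\le\tfrac12F_{k-1}(x)+\tfrac12F_k(x). \tag{A.5}
$$
Thus $w\le1/2$.

(c) If $\ell\ge W_k$, combine part (b) with (A.5). Conversely, the identity makes $1/2$ a valid weight, so $\ell\ge W_k$ by part (b). ∎

### A.4 Proof of Lemma 1

By Skorokhod's representation, we may assume that $\hat V\to V$ and
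$$\sqrt n(\hat\delta-\delta(\theta_n))\to\xi=(\xi_\rho,\xi_\omega,\xi_1,\xi_2)\sim N(0,V)$$
almost surely. The criterion defining $J_n$ is bounded at $\theta_n$. We may therefore restrict the infimum to values of $\theta$ for which $\sqrt n(\delta(\theta)-\delta(\theta_n))$ is bounded.

(a) On this set, $\Pi=\sqrt n\rho$ and $\psi=\sqrt n(\omega-\omega_n)$ are bounded. Uniformly over bounded $(\Pi,\psi)$, Assumption 1 gives $\sqrt n\,g(\theta)\to0$ and $\mathcal B(\omega)\to\mathcal B(\omega_*)$. Hence $J_n$ converges to the minimum, over $\Pi$, $\psi$, and $\beta\in\mathcal B(\omega_*)$, of the quadratic form with matrix $V^{-1}$ in
$$
(\mu+\xi_\rho-\Pi,\ \ \xi_\omega-\psi,\ \ \mu\beta_*+\xi_1-\Pi\beta,\ \ \xi_2).
$$
Minimizing over $\psi$ deletes the second block and replaces $V$ by the variance of the remaining blocks. By Assumption 3(W), $\xi_2$ then contributes an independent $\chi^2_q$ term.

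What remains is the squared Frobenius distance between
$$Y=\Sigma^{-1/2}[\mu\beta_*+\xi_1,\ \mu+\xi_\rho]\,\Omega^{-1/2}\qquad\text{and}\qquad\Sigma^{-1/2}[\Pi\beta,\ \Pi]\,\Omega^{-1/2}.$$
The first matrix follows (3.1). As $\Pi$ varies, the second ranges over all matrices that annihilate $u(\beta)$. The minimum over $\Pi$ is therefore $|Yu(\beta)|^2$.

(b) It suffices to consider subsequences along which $\rho_n/|\rho_n|\to\bar\rho$. Suppose $\beta_*>L(\omega_*)$. The other case is symmetric. For fixed $\psi$ and $c\ge0$, take
$$
(\rho,\omega)=(\rho_n,\omega_n)+\frac{\psi}{\sqrt n},\qquad \beta=\beta_n+U(\omega)-U(\omega_n)-\frac{c}{\sqrt n|\rho_n|}. \tag{A.6}
$$
This point belongs to $\Theta$ for large $n$. Uniformly over bounded $(\psi,c)$,
$$
\sqrt n(\delta(\theta)-\delta(\theta_n))\to A\psi-c\,(0,0,\bar\rho,\bar g).
$$
Here $A$ is the derivative at $(\rho_*,\omega_*)$ of the map $(\rho,\omega)\mapsto\delta(\rho,\omega,\beta_*+U(\omega)-U(\omega_*))$. If $\rho_*\ne0$, then $\bar g=\partial_\beta g(\theta_*)/|\rho_*|$. If $\rho_*=0$, then $\bar g=0$, because Assumption 1(a) implies $\partial_\beta g=o(|\rho|)$ locally uniformly and $|\rho|/|\rho_n|\to1$.

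The $(\rho,\omega)$ block of $A$ is the identity, and $\bar\rho\ne0$. The limits therefore fill one half of a subspace of codimension $d-1$, with the origin on its boundary. It follows that $\limsup J_n$ is at most the squared distance from $\xi$ to this set in the $V^{-1}$ metric. That squared distance has distribution function $\frac12F_{d-1}+\frac12F_d$. If $\beta_*$ is interior, negative values of $c$ are also feasible, and the distribution function becomes $F_{d-1}$.

Finally, let $\theta_n=\theta_*$ with $\rho_*\ne0$ and $\beta_*=U(\omega_*)$. Since $\beta=\rho'\tau_1/|\rho|^2$, every relevant $\theta$ is within $O(n^{-1/2})$ of $\theta_*$. It then has the form (A.6) with bounded $\psi$ and bounded $c\ge0$. So $J_n$ converges to the squared distance. ∎

### A.5 Proof of Theorem 3

Let $c(w)$ be the $1-\alpha$ quantile of $wF_{d-1}+(1-w)F_d$. Because $\alpha<1/2$, it is positive and continuous on $[0,1/2]$.

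Choose a subsequence of sample sizes and distributions that attains the limit superior. Pass to a further subsequence as in Assumption 4. Along it, $\hat\ell\to_p\ell_*$, the length of $u(\mathcal B(\omega_*))$. Hence $\hat c\to_pc(w_*)$, where $w_*=w(\ell_*)\le1/2$. For every $x>0$,
$$
\liminf_nP(J_n\le x)\ge w_*F_{d-1}(x)+(1-w_*)F_d(x).
$$
Under Assumption 3(S), this follows from Lemma 1(b). Under Assumption 3(W), it follows from Lemma 1(a) and Theorem 2(b), since adding an independent $\chi^2_q$ variable preserves stochastic order and the right side is continuous in $x$. Letting $x\uparrow c(w_*)$ gives $\limsup_nP(J_n>\hat c)\le\alpha$.

At the distribution described in the last sentence of the theorem, $\hat c\to_pc(1/2)$. The last part of Lemma 1(b) then shows that the rejection probability converges to $\alpha$ along the subsequence given by Assumption 4. ∎
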